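# Reaching a Bequest Goal with Periodic Trading: Sharp Lower Bounds on the Loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bayraktar and Young (2016) maximize the probability that wealth at an exponentially distributed time of death meets a goal $b$. Their investor consumes at a constant rate $c$ and trades continuously in a Black-Scholes market with riskless rate $r$. We determine how much of this probability she must lose if she can trade only every $h$ units of time, as $h\to0$ with initial wealth fixed in $(0,\max(b,c/r))$.

If $c\le rb$, the least loss is asymptotic to an explicit constant times $h\log^2(1/h)$. The continuous-time optimal strategy is independent of the goal until the goal is reached, but this rate requires knowing the goal almost exactly. If one strategy must serve all goals in $[b,b+\Delta]$ until they are reached, with $0\le\Delta\le b$, the least worst-case loss has exact order $h\log^2(1/h)+\sqrt{h\Delta}$. If $c>rb$, the least loss has exact order $\sqrt h$, even when the goal is known.

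## 1. Introduction

We determine how closely an individual who trades only at times $0,h,2h,\dots$ can approach the maximum probability $\phi$ of reaching a bequest goal $b$. Bayraktar and Young (2016) compute $\phi$ under continuous trading in a Black-Scholes market, with constant consumption rate $c$, riskless rate $r$, and hazard rate $\lambda$. They discover that the optimal investment below the goal does not depend on the goal.

Let $\phi_h$ denote the maximum probability under periodic trading. For $c\le rb$ and $0<w<b$, we prove that
$$
\phi(w)-\phi_h(w)\sim\tfrac12\big[\lambda-(rb-c)\phi'(b-)\big]\,\phi(w)\,h\log^2(1/h),\qquad h\to0 .
$$
The lower bound covers all periodic strategies, with unrestricted leverage and short selling. In the same case, strategies that are independent of the goal over a fixed interval of goals must lose order $\sqrt h$ for some goal in that interval. For $c>rb$, we prove that the least loss has order $\sqrt h$ even for a single goal.

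The control of wealth to reach a goal goes back to Dubins and Savage (1965); see Pestien and Sudderth (1985) and Browne (1997) for diffusion models. In discrete time, wealth can overshoot the goal. Breiman (1961) identifies this obstacle in minimizing the expected time to a goal and suggests changing the bets near the goal. For an uncontrolled Brownian motion observed on a grid, overshoot produces a correction of order $\sqrt h$ (Siegmund, 1979; Broadie et al., 1997). We find how far control can reduce that correction.

Section 2 gives the model and some one-period estimates. Section 3 treats $c\le rb$; its main results are Theorems 3.5 and 3.6. Section 4 treats $c>rb$ and ends with Theorem 4.3. Section 5 compares our results with earlier work, and Section 6 summarizes them.

## 2. Statement of the problem and preliminary estimates

We first define periodic trading. We then quote what we need of the continuous-time solution and estimate the loss in one period.

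### 2.1 Financial market and periodic trading

The riskless asset earns interest at rate $r>0$. The risky asset satisfies $dS_t=\mu S_t\,dt+\sigma S_t\,dB_t$, with $\mu>r$ and $\sigma>0$, in which $B$ is a Brownian motion for a filtration $\{\mathcal F_t\}$. The time of death $\tau_d$ is exponential with mean $1/\lambda$ and is independent of $\mathcal F_\infty$.

A *periodic strategy* $\Pi$ chooses, at each *date* $nh$, an $\mathcal F_{nh}$-measurable amount $\pi_{nh}\in\mathbf R$ to invest in the risky asset. The shares are held until the next date, and consumption at rate $c\ge0$ is paid from the riskless account. In a period that begins at time $0$ with wealth $x$ and position $\pi$,
$$
\pi_t=\pi\,\frac{S_t}{S_0},\qquad W_t=\frac cr+e^{rt}\Big(x-\frac cr\Big)+\pi_t-e^{rt}\pi . \tag{2.1}
$$
We use (2.1) to define $W$ even after the ruin time $\tau_0=\inf\{t:W_t\le0\}$. Put $Y_t=e^{-\lambda t}\mathbf 1_{\{t<\tau_0\}}$ and $Y_\infty=0$. Given $W_0=w$, the probability of meeting a goal $\beta$ is
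$$
V_\beta(\Pi)=\mathbf P(W_{\tau_d\wedge\tau_0}\ge\beta)=\mathbf E\int_0^\infty\lambda Y_t\mathbf 1_{\{W_t\ge\beta\}}\,dt .
$$
Define $\phi_h(w)=\sup_\Pi V_b(\Pi)$, and let $\phi(w)$ be the corresponding supremum under continuous trading.

### 2.2 The continuous-time solution

The following facts come from Theorems 3.1, 4.3, and 5.3 and Proposition 5.5 of Bayraktar and Young (2016).

**(F1)** Suppose $c\le rb$. There is a function $\psi$ on $[0,\infty)$, with $\psi(0)=0$ and $\psi(b)=1$, such that the maximum probability for any goal $\beta\ge b$ equals $\psi(w)/\psi(\beta)$ on $[0,\beta]$. If $c=0$, then $\psi(w)=(w/b)^q$ for a constant $q\in(0,1)$. If $c>0$, then $\psi$ is smooth on $[0,\infty)$ with $\psi'>0>\psi''$. (In their equations (4.13) and (4.14), the goal enters only through a constant factor.)

**(F2)** Suppose $c>rb$, and write $\psi=\phi$. Then $\psi$ is $\mathcal C^1$ on $[0,\infty)$, and it is smooth on $[0,b]$ with $\psi'>0>\psi''$ there. On $[b,\infty)$, $1-\psi(w)$ is a positive multiple of $((c/r-w)^+)^p$ for a constant $p>1$.

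The optimal position is $\pi^*=-\frac{\mu-r}{\sigma^2}\,\psi'/\psi''$. In case (F2), we set $\pi^*=0$ on $[c/r,\infty)$ and $\pi^*(b)=\pi^*(b+)$. In that case,
$$
\pi_-:=\pi^*(b-)>\pi_+:=\pi^*(b+)>0 .
$$
Let $\chi=0$ in case (F1) and $\chi=\mathbf 1_{[b,\infty)}$ in case (F2). Completing the square in the Hamilton-Jacobi-Bellman equation gives
$$
\lambda(\psi-\chi)-(rx-c+(\mu-r)\pi)\psi'-\tfrac12\sigma^2\pi^2\psi''=f(x,\pi):=\tfrac12\sigma^2|\psi''(x)|\,(\pi-\pi^*(x))^2 . \tag{2.2}
$$
The derivative $\psi'$ is locally absolutely continuous on $(0,\infty)$. In case (F2), (2.1) shows that wealth spends zero time at $b$. Thus Itô's formula applies, and localization yields, for every stopping time $\rho$,
$$
\mathbf E\Big[\int_\rho^\infty Y_tf(W_t,\pi_t)\,dt\,\Big|\,\mathcal F_\rho\Big]\le Y_\rho\,\psi(W_\rho). \tag{2.3}
$$

### 2.3 One-period estimates

Throughout, $h$ is sufficiently small and $L=\log(1/h)$. Constants $C$ may depend on the model and on fixed auxiliary parameters, but not on $h$, the strategy, or the current state. We write $X\gtrsim X'$ for $X\ge X'/C$.

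Consider a period that begins with $0<x\le4\max(b,c/r)$ and position $\pi$. Define
$$
\ell(x,\pi)=\mathbf E\int_0^hY_tf(W_t,\pi_t)\,dt,\qquad s=\sigma|\pi|\sqrt h ,
$$
and write $\sigma\pi B_h=sZ$ with $Z$ standard normal. Let $\gamma=\inf\{t:|B_t|=L\sqrt h\}$ and $\Gamma=\{\gamma>h\}$. Then $\mathbf P(\Gamma^c)\le2e^{-L^2/2}$, which is smaller than any power of $h$. For $t\le h\wedge\gamma$, expanding (2.1) gives
$$
|W_t-x-\sigma\pi B_t|\le\omega:=C(h+s\sqrt h\,L^2),\qquad|\pi_t-\pi|\le C|\pi|(h+|B_t|). \tag{2.4}
$$
Let $I=(0,4b)$ if $c\le rb$, and let $I=(b/2,(b+c/r)/2)$ otherwise. On $I$, $\pi^*$ is bounded and $|\psi''|$ is bounded away from $0$.

**Lemma 2.1.**

*(i) There is $\bar\pi\ge1$ with the following property. Let $|\pi|\ge\bar\pi$, $x\in I$, and $t\le h$, and let $\tau$ be the minimum of $t$ and the exit time from $I$. Then*
$$
\mathbf E\int_0^\tau Y_uf(W_u,\pi_u)\,du\gtrsim\pi^2t\,\mathbf P(\tau=t)+\mathbf E(W_\tau-x)^2\ge\min\{\pi^2t,\ \mathrm{dist}(x,\partial I)^2\}.
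$$

*(ii) If $c\le rb$, then $\ell(x,\pi)=hf(x,\pi)+o(h)$, uniformly for $x\in[b/2,3b]$ and bounded $\pi$.*

*(iii) If $c\le rb$ and $x\le3b$, then $\ell(x,\pi^*(x))\le Ch^2$. If $c>rb$ and $\rho$ is the hitting time of $b$, then*
$$
\ell(x,\pi^*(x))\le Ch^2+C\,\mathbf E[h-\rho;\ \rho<h\wedge\gamma\wedge\tau_0].
$$

*Proof.* (i) By (2.1), $|\pi_u-e^{ru}\pi|\le C$ for $u\le\tau$. For large $\bar\pi$, it follows that $f\gtrsim\pi^2$ and that the drift and volatility of $W$ are $O(|\pi|)$ up to time $\tau$. Hence the left side is $\gtrsim\pi^2\mathbf E\tau$, while both middle terms are at most $C\pi^2\mathbf E\tau$.

In (ii) and (iii), the time after $\gamma$ contributes at most $C\,\mathbf P(\Gamma^c)$, by (2.3). Statement (ii) now follows from (2.4) and the continuity of $f$.

For (iii), we claim that $f(W_t,\pi_t)\le C(h+|B_t|)^2$ up to time $h\wedge\gamma\wedge\tau_0$, and only up to $\rho$ if $c>rb$. Where $\psi''$ is bounded and $\pi^*$ is Lipschitz, the claim follows from (2.1). Two ranges remain: $c=0$, and $b<x<c/r$. In both, $\pi^*(x)$ is proportional to $|x-c/r|$, so $W_t-c/r$ and $\pi_t$ change by factors $1+O(h+|B_t|)$. The claim then holds with an additional bounded factor $x^q$ or $(c/r-x)^p$.

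Integrating the claim gives $Ch^2$. If $c>rb$, then $f\le C$ between $\rho$ and $h\wedge\gamma$, which gives the second term. $\square$

## 3. The case for which $c\le rb$

Fix $w\in(0,b)$. Section 3.1 reduces the problem to one of hitting the goal on a trading date. Sections 3.2 and 3.3 prove matching bounds, and Section 3.4 studies independence of the goal. By (2.2), the constant in our formula is
$$
A:=f(b,0)=\lambda-(rb-c)\phi'(b-)>0 .
$$

### 3.1 A related hitting problem

For $\beta\in[b,3b]$, let $T_\beta$ be the first date on which wealth is at least $\beta$. Define
$$
J_\beta=\mathbf E\,Y_{T_\beta},\qquad\mathcal P^\pi G(x)=\mathbf E[Y_hG(W_h)],\qquad\Sigma_\beta[g]=\mathbf E\sum_{nh<T_\beta}Y_{nh}\,g(W_{nh},\pi_{nh}).
$$
Here $\mathcal P^\pi$ refers to one period begun at $(x,\pi)$. Note that $\Sigma_\beta[1]\le C/h$. If $G\ge0$ is bounded on $(0,\beta)$, then telescoping gives
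$$
\Sigma_\beta[\mathcal P^\pi G-G]=\mathbf E[Y_{T_\beta}G(W_{T_\beta})]-G(w). \tag{3.1}
$$

**Lemma 3.1.** *Every periodic strategy satisfies $V_\beta\le J_\beta+3\lambda h$. If it holds no risky asset from $T_\beta$ on, then $V_\beta\ge J_\beta$. Moreover,*
$$
D_\beta:=\psi(w)-\psi(\beta)J_\beta=\Sigma_\beta[\ell]+\mathbf E\big[Y_{T_\beta}\big(\psi(W_{T_\beta})-\psi(\beta)\big)\big]. \tag{3.2}
$$

*Proof.* Suppose that, in some period before $T_\beta$, wealth first touches $\beta$ at time $\rho$, with time $t$ remaining. Because $\beta\ge c/r$, wealth at the end of the period is at least $\beta+\pi_\rho(S_{\rho+t}/S_\rho-e^{rt})$. Whatever the sign of $\pi_\rho$, this is at least $\beta$ with conditional probability at least $1/3$. The expected number of such periods is therefore at most $3$. They contribute at most $3\lambda h$ to $V_\beta$, and the time after $T_\beta$ contributes at most $J_\beta$.

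Wealth of at least $\beta$ does not decrease when it is invested risklessly, which proves the second statement. Finally, $\ell=\psi-\mathcal P^\pi\psi$ by Itô's formula; the localization can be removed because $\sup_{t\le h}|W_t|$ is integrable. Now apply (3.1) to $\psi$. $\square$

Identity (3.2) splits the loss into misallocation and overshoot. It is a discounted counterpart of the Wald-identity argument in Breiman (1961).

### 3.2 A lower bound for every strategy

**Proposition 3.2.** $\ \phi(w)-\phi_h(w)\ge\big(\tfrac12A\phi(w)-o(1)\big)hL^2$.

*Proof.* Fix $\varepsilon\in(0,1/4)$, and put $d_0=h^{1/2+\varepsilon}$ and $d_1=h^{1-\varepsilon}$. Define
$$
\nu(z)=4(1-\varepsilon)^4Ah\,\frac{\log(z/h)}{z^2}\,\mathbf 1_{[d_1,d_0]}(z),\qquad\bar G(x)=\int(x-b+z)^+\nu(z)\,dz,
$$
$$
\delta=\bar G(b)=\tfrac12(1-\varepsilon)^4(1-4\varepsilon)AhL^2,\qquad G=\min(\bar G,\delta).
$$
Thus $G=0$ below $b-d_0$ and $G=\delta$ above $b$. The Lipschitz constant of $G$ is $O(h^\varepsilon L)$. We claim that, for all $x\in(0,b)$ and $\pi\in\mathbf R$,
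$$
\mathcal P^\pi G(x)-G(x)\le\ell(x,\pi)+\mathcal P^\pi(\psi-1)^+(x)+h^3 . \tag{3.3}
$$
Given (3.3), equations (3.1) and (3.2) imply $\delta J_b\le\psi(w)-J_b+Ch^2$. Hence
$$
\phi_h(w)\le\frac{\phi(w)}{1+\delta}+Ch,
$$
and letting $\varepsilon\to0$ proves the proposition.

To prove (3.3), write $d=b-x$ and $\kappa=d/s$. We first record that
$$
\mathcal P^\pi(\psi-1)^+(x)\gtrsim sL^{-2}e^{-\kappa^2/2}\qquad\text{if } hL^2\le s\le h^{1/4}\text{ and }\kappa\le L/2 . \tag{3.4}
$$
Indeed, in this range $\omega\le s/L$, and ruin does not occur on $\Gamma$. On $\Gamma\cap\{Z\ge\kappa+2/L\}$, we have $W_h\ge b+s/L$. This event has probability $\gtrsim L^{-1}e^{-\kappa^2/2}$, which gives (3.4).

*Case 1: $s>h^{1/4}$.* If $\tau_0>h$, then wealth either stays in $I$ or reaches $4b$. Lemma 2.1(i) therefore gives $\ell\gtrsim\sqrt h\,\mathbf P(\tau_0>h)$. On the other hand, $\mathcal P^\pi G\le\delta\,\mathbf P(\tau_0>h)$, and $\delta=o(\sqrt h)$.

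*Case 2: $d_0L\le s\le h^{1/4}$.* On $\Gamma$, $G(W_h)>0$ requires $Z>\kappa-2/L$. If $\kappa>L/2$, then $\mathcal P^\pi G\le h^3$. Otherwise, $\mathcal P^\pi G\le C\delta e^{-\kappa^2/2}+h^3$, and (3.4) suffices because $\delta=o(d_0/L)$.

*Case 3: $s<d_0L$.* If $d>2d_0L^2$, then $G(W_h)=0$ on $\Gamma$, and (3.3) holds. So assume $d\le2d_0L^2$, and set
$$
y=\max(d,d_1),\qquad s_*=\frac{y}{\sqrt{2(1-\varepsilon)\log(y/h)}} .
$$
If $s\ge s_*$, then (3.4) applies and gives
$$
\mathcal P^\pi(\psi-1)^+\gtrsim hL^{-5/2}(y/h)^\varepsilon\ge h^{1-\varepsilon^2}L^{-5/2}.
$$
This is of larger order than $\delta$, so (3.3) holds.

Finally, suppose $s<s_*$. Here $x\to b$ and $\pi\to0$ uniformly, so $\ell=(A+o(1))h$ by Lemma 2.1(ii). Also $\omega=O(h)$, so
$$
\mathcal P^\pi G(x)\le\mathbf E\,G(x+sZ)+o(h).
$$
The event $\{|sZ|>\varepsilon y\}$ contributes at most $2\delta h^{\varepsilon^3(1-\varepsilon)}=o(h)$ to $\mathbf E\,G(x+sZ)-G(x)$. On its complement, use $G\le\bar G$, $G(x)=\bar G(x)$, and Taylor's formula. The linear term vanishes by symmetry, and we obtain
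$$
\mathcal P^\pi G(x)-G(x)\le\tfrac12s_*^2\sup_{z\ge(1-\varepsilon)y}\nu(z)+o(h)\le(1-\varepsilon)Ah+o(h)\le\ell(x,\pi).\qquad\square
$$

### 3.3 Strategies that attain the bound

Fix $a\in\{1,3\}$, $\varepsilon\in(0,1/4)$, and a large constant $K$. Take a target $\beta\in[b,3b]$ and a tolerance $\eta\in[hL,2\sqrt{bh}]$. On a date before $T_\beta$ with wealth $x>0$, the *approach rule of order $a$* invests
$$
\pi=\min\Big\{\pi^*(x),\ \frac{y}{\sigma\sqrt h\,k(y)}\Big\},\qquad y=\beta+\eta-x,\qquad k(y)^2=K+2(a+\varepsilon)\log\frac y\eta . \tag{3.5}
$$
Call the date *cautious* if $\pi<\pi^*(x)$, and let $N=\Sigma_\beta[\mathbf 1_{\text{cautious}}]$. Because $k(y)^2\le CL$, every cautious date has $y\le\frac12\sqrt h\,L$.

**Lemma 3.3.** *For $K$ large enough, depending on $\varepsilon$, the following hold for small $h$, uniformly in $\beta$, $\eta$, and the initial wealth in $(0,\beta)$:*
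$$
\mathbf E\big[Y_{T_\beta}(W_{T_\beta}-\beta)^a\big]\le(2\eta)^a,\qquad N\le\frac{a+\varepsilon}{2(1-\varepsilon)^4}\,L^2+CL .
$$
*If the initial wealth is at least $\beta-\eta$, then $N\le C$.*

*Proof.* *Step 1: one period.* Let $\xi=W_h-x$ and $\kappa=y/s$, so that $\kappa\ge k(y)\ge\sqrt K$. Suppose $y\le2h^{1/3}$. On a cautious date, $\kappa h/s=hk(y)^2/y\le C/L$. On any other date, $s\gtrsim\sqrt h$. In both cases,
$$
\min(\kappa,2L)\,\omega/s\to0\quad\text{uniformly}. \tag{3.6}
$$
Next, $\mathbf E\xi=(e^{rh}-1)(x-c/r)+\pi(e^{\mu h}-e^{rh})$, in which $x-c/r\ge-y$ and $\pi/y\to\infty$ uniformly. Together with (2.4) and (3.6), this shows that, for large $K$,
$$
\mathbf E\xi\ge0,\qquad\mathbf E[\xi^2;\ |\xi|\le\varepsilon y]\ge(1-\varepsilon)s^2\qquad\text{if }y\le2h^{1/3}. \tag{3.7}
$$

For general $y$, define
$$
g=(y/\eta)^{-\varepsilon}\kappa^{-2}\mathbf 1_{\{y\le h^{1/3}\}},\qquad M_j=\eta^{-j}\,\mathbf E\big((\xi-y)^+\big)^j .
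$$
We claim that, for an absolute constant $C_0$,
$$
M_j\le C_0e^{-K/2}g+h^3,\qquad j\in\{1,a\}. \tag{3.8}
$$
The event $\Gamma^c$ contributes at most $h^3$, by the Cauchy-Schwarz inequality. If $y>h^{1/3}$ or $\kappa\ge2L$, then $\xi<y$ on $\Gamma$. Otherwise, (3.6) gives $(\xi-y)^+\le s(Z-\kappa+1/\kappa)^+$ on $\Gamma$. The contribution of $\Gamma$ is then at most $C_0(y/\eta)^j\kappa^{-2}e^{-\kappa^2/2}$, and $\kappa\ge k(y)$ yields (3.8).

*Step 2: an occupation inequality.* Let $\nu\ge0$ be bounded and supported in $[\eta/2,2h^{1/3}]$. Put
$$
u(y)=\int\min(y,z)\nu(z)\,dz,\qquad\underline\nu(y)=\inf_{|z-y|\le\varepsilon y}\nu(z).
$$
Then $u$ is concave and non-decreasing on $\mathbf R$, $u''=-\nu$ almost everywhere, and $u^+(y)=u(y)+\|\nu\|_1\,y^-$.

If $y\le2h^{1/3}$, then Taylor's formula and (3.7) give $u(y)-\mathbf E\,u(y-\xi)\ge\frac12(1-\varepsilon)s^2\underline\nu(y)$. For larger $y$, we have $u(y)=\max u^+$ and $\underline\nu(y)=0$. Apply (3.1) to $u^+$, viewed as a function of wealth. With $y_0$ denoting the initial value of $y$, we obtain
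$$
\tfrac12(1-\varepsilon)\,\Sigma_\beta[s^2\underline\nu(y)]\le u(y_0)+\eta\|\nu\|_1\,\Sigma_\beta[M_1]. \tag{3.9}
$$

*Step 3: the overshoot.* Take $\nu(z)=\eta^\varepsilon z^{-2-\varepsilon}$ on $[\eta/2,2h^{1/3}]$. Then $u\le2/\varepsilon$, $\eta\|\nu\|_1\le4$, and the left side of (3.9) is at least $\Sigma_\beta[g]/5$. Choose $K$ so large that $4C_0e^{-K/2}\le1/10$. Then (3.8) and (3.9) give $\Sigma_\beta[g]\le21/\varepsilon$.

After enlarging $K$, (3.8) yields $\Sigma_\beta[M_j]\le1$ for $j\in\{1,a\}$. In particular, $\mathbf E\big[Y_{T_\beta}((W_{T_\beta}-\beta-\eta)^+)^a\big]\le\eta^a$. Minkowski's inequality proves the first assertion.

*Step 4: the cautious dates.* Take $\nu(z)=k(z)^2/z^2$ on $[\eta/2,\sqrt h\,L]$. On a cautious date, $s=y/k(y)$, so $s^2\underline\nu(y)\ge(1-\varepsilon)^3$ if $K\ge8$. Because $\eta\|\nu\|_1\le C$, (3.9) gives
$$
\tfrac12(1-\varepsilon)^4N\le u(y_0)+C .
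$$
Since $\eta\ge hL$, we have $u(y_0)\le\int z\nu(z)\,dz\le(a+\varepsilon)L^2/4+CL$. If $y_0\le2\eta$, then $u(y_0)\le2\eta\|\nu\|_1\le C$. $\square$

**Proposition 3.4.** *The approach rule of order $1$ with target $b$ satisfies, uniformly in $\eta$,*
$$
\Sigma_b[\ell]\le\Big(\frac{1+\varepsilon}{2(1-\varepsilon)^4}\,A\phi(w)+o(1)\Big)hL^2 .
$$

*Proof.* Dates that are not cautious contribute at most $Ch$, by Lemma 2.1(iii). On a cautious date, $0\le\pi\le\pi^*(x)$ and $b-x\le\sqrt h\,L$. Hence $\ell\le(A+o(1))h$, by Lemma 2.1(ii).

Let $\rho$ be the first cautious date. Because $Y\psi(W)$ is a non-negative supermartingale,
$$
\mathbf E\,Y_\rho\le\psi(w)/\psi(b-\sqrt h\,L)=\phi(w)+o(1).
$$
Now apply the bound on $N$ in Lemma 3.3 from time $\rho$. $\square$

The two propositions identify the least possible loss.

**Theorem 3.5.** *If $0\le c\le rb$ and $0<w<b$, then*
$$
\lim_{h\to0}\frac{\phi(w)-\phi_h(w)}{h\log^2(1/h)}=\frac12\big[\lambda-(rb-c)\phi'(b-)\big]\phi(w)>0 .
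$$

*Proof.* Proposition 3.2 is the lower bound. For the upper bound, use the rule of Proposition 3.4 with $\eta=hL$, and sell the risky asset at $T_b$. By Lemma 3.3 and concavity, the overshoot term in (3.2) is at most $2\psi'(b)hL$. Apply Lemma 3.1 and let $\varepsilon\to0$. $\square$

**Remark 3.1.** The formula has a simple interpretation. At distance $d$ from the goal, keeping the expected overshoot near $h$ limits the standard deviation of a step to about $d/\sqrt{2\log(d/h)}$. Then $\log d$ falls by about $1/(4\log(d/h))$ per period, on average. Moving from $d=\sqrt h$ to $d=h$ takes about $L^2/2$ periods, and each costs $Ah$.

**Remark 3.2.** If $c=0$, then $A=\lambda-rq$. If $c=rb$, then $A=\lambda$, so the relative loss does not depend on $\mu$ or $\sigma$ to leading order.

### 3.4 The cost of independence of the goal

Let $0\le\Delta\le b$. Call a family $\{\Pi^\beta:b\le\beta\le b+\Delta\}$ of periodic strategies *goal-independent* if there is one strategy $\Pi$ with which each $\Pi^\beta$ agrees before $T_\beta$. The common strategy may depend on the entire past, as well as on $b$, $\Delta$, and $h$. Define
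$$
R_h(\Delta)=\inf\ \sup_{b\le\beta\le b+\Delta}\Big[\frac{\psi(w)}{\psi(\beta)}-V_\beta(\Pi^\beta)\Big],
$$
in which the infimum is over goal-independent families. Under continuous trading, the analogous quantity is $0$, by the result of Bayraktar and Young (2016).

**Theorem 3.6.** *Suppose $0\le c\le rb$ and $0<w<b$. There is a constant $C$, depending on the model and on $w$, such that as $h\to0$, uniformly in $\Delta\in[0,b]$,*
$$
\frac1C\Big(hL^2+\sqrt{h\Delta}\Big)\le R_h(\Delta)\le\Big(\tfrac12A\phi(w)+o(1)\Big)hL^2+C\sqrt{h\Delta}.
$$

*Proof.* *Lower bound.* Proposition 3.2 gives $R_h(\Delta)\gtrsim hL^2$. Now let $\Delta>0$, fix a common strategy $\Pi$, and let $\bar D=\sup_\beta D_\beta$. By Lemma 3.1, the loss for goal $\beta$ is at least $D_\beta/\psi(2b)-3\lambda h$. Hence it suffices to prove
$$
\bar D+h\gtrsim\sqrt{h\Delta}. \tag{3.10}
$$
We may assume $\bar D\le\psi(w)/2$, in which case $J_\beta\gtrsim1$ for every $\beta\in[b,b+\Delta]$.

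Call a date a *record* if it precedes ruin, is no later than $T_{b+\Delta}$, and has wealth that is at least $b$ and exceeds wealth on all earlier dates. List the records as $t_1<t_2<\cdots$. Put
$$
z_0=b,\qquad z_i=\min(W_{t_i},b+\Delta),\qquad Q_j=\mathbf E\sum_iY_{t_i}(z_i-z_{i-1})^j,
$$
so that $Q_0$ is the discounted number of records. For $\beta\in(z_{i-1},z_i]$, we have $T_\beta=t_i$. Integrating $J_\beta$ and (3.2) over $\beta$ therefore gives
$$
Q_1=\int_b^{b+\Delta}J_\beta\,d\beta\gtrsim\Delta,\qquad\tfrac12\psi'(2b)\,Q_2\le\Delta\bar D . \tag{3.11}
$$

We next bound $Q_0$. At most one record equals $T_{b+\Delta}$. Consider any other record, and let $\pi_0=\frac12\min_{[b,2b]}\pi^*$.

- If $|\pi|\le\pi_0$ or $|\pi|\ge\bar\pi$, then $\ell\gtrsim h$ by Lemma 2.1. By (3.2), the discounted number of such records is at most $C\bar D/h$.
- Otherwise, (2.4) shows that, with probability $\gtrsim1$, wealth rises by at least $\sqrt h$ over the period without ruin. The next date is then a record that either equals $T_{b+\Delta}$ or has $z_{i+1}-z_i\ge\sqrt h$. The discounted number of records of this second kind is thus at most $C(1+Q_2/h)$.

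It follows that $Q_0\le C(1+\bar D/h)$. The Cauchy-Schwarz inequality $Q_1^2\le Q_0Q_2$ and (3.11) now give $\Delta\le C\bar D(1+\bar D/h)$, which implies (3.10).

*Upper bound.* Put $\eta=hL+\sqrt{h\Delta}$ and $b_j=b+j\eta$. In stage $0$, which ends at $T_{b_0}$, use the rule of Proposition 3.4. In stage $j\ge1$, which runs from $T_{b_{j-1}}$ to $T_{b_j}$ and may be empty, use the rule of order $3$ with target $b_j$ and $\varepsilon=1/8$. The strategy $\Pi^\beta$ follows this plan until $T_\beta$ and then sells the risky asset. This family is goal-independent.

Let $n$ be the least index with $b_n\ge\beta$, so that $n\le1+\Delta/\eta$. Each non-empty stage $j\ge1$ starts within $\eta$ of its target. By Lemmas 2.1 and 3.3, these stages add at most $Ch(1+n)\le C\eta$ to $\Sigma_\beta[\ell]$.

If $W_{T_\beta}<b_n$, then $W_{T_\beta}-\beta\le\eta$. Otherwise, $T_\beta$ ends a non-empty stage $j\le n$, and
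$$
W_{T_\beta}-\beta\le\eta+\big(W_{T_{b_j}}-b_j-(n-j)\eta\big)^+ .
$$
For $j=0$ and $j=n$, the last term has discounted expectation at most $2\eta$, by Lemma 3.3. For the other stages, use the third moment and the inequality $(z-i\eta)^+\le z^3/(i\eta)^2$ for $z\ge0$. Summing over the stages gives
$$
\mathbf E[Y_{T_\beta}(W_{T_\beta}-\beta)]\le5\eta+8\eta\sum_{i\ge1}i^{-2}.
$$
Thus $D_\beta\le\Sigma_b[\ell]+C\eta$, in which $C$ does not depend on the $\varepsilon$ of stage $0$. The loss is at most $D_\beta$, because $\psi(\beta)\ge1$. Apply Proposition 3.4 and let that $\varepsilon$ tend to $0$. $\square$

**Corollary 3.7.** *Under the assumptions of Theorem 3.6, the ratio $R_h(\Delta)/(\phi(w)-\phi_h(w))$ tends to $1$ if $\Delta/(hL^4)\to0$, and it tends to $\infty$ if $\Delta/(hL^4)\to\infty$. For fixed $\Delta\in(0,b]$, $R_h(\Delta)$ has exact order $\sqrt h$.* $\square$

## 4. The case for which $c>rb$

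In this case, reaching $b$ does not secure the bequest, and $\pi^*$ jumps at $b$. We compare the loss with the local time $\Lambda$ of wealth at $b$.

Fix $w\in(0,c/r)$ and a periodic strategy. Because $\phi$ is bounded, Itô's formula and (2.2) give
$$
D:=\phi(w)-V_b(\Pi)=\mathbf E\int_0^\infty Y_tf(W_t,\pi_t)\,dt .
$$
Define
$$
H=\mathbf E\int_0^\infty Y_t\,d\Lambda_t,\qquad U=\min\Big\{\frac{\phi}{\phi(b)},\frac{1-\phi}{1-\phi(b)}\Big\},\qquad\theta=\frac{\phi'(b)}{2\phi(b)(1-\phi(b))}.
$$
The function $U$ is bounded and vanishes at $0$, and its slope drops by $2\theta$ at $b$. The Itô-Tanaka formula gives
$$
U(w)=\theta H+\mathbf E\int_0^\infty Y_tf(W_t,\pi_t)\Big[\frac{\mathbf 1_{\{W_t<b\}}}{\phi(b)}-\frac{\mathbf 1_{\{W_t>b\}}}{1-\phi(b)}\Big]dt .
$$
Consequently,
$$
|U(w)-\theta H|\le CD,\qquad H\le C . \tag{4.1}
$$
The same bounds hold conditionally, from any stopping time.

**Proposition 4.1.** *Every periodic strategy satisfies $D\gtrsim U(w)\sqrt h$.*

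*Proof.* We first show that, for each fixed $M$,
$$
\ell(x,\pi)\gtrsim h\qquad\text{for all }\pi\in\mathbf R\text{ and }|x-b|\le M\sqrt h . \tag{4.2}
$$
For $|\pi|\ge\bar\pi$, use Lemma 2.1(i). For $|\pi|\le\pi_+/2$, we have $f\gtrsim1$ throughout the period on $\Gamma$. In the remaining range, one of $\pi_-$ and $\pi_+$ differs from $\pi$ by at least $(\pi_--\pi_+)/2$. By (2.4), with probability $\gtrsim1$, $\Gamma$ occurs and wealth stays on the corresponding side of $b$ during $[h/2,h]$. There $f\gtrsim1$, which proves (4.2).

Now condition on the first visit to $b$ in a given period, before ruin. Let $\pi$ be the position at that moment, let $t$ be the time remaining, and put $v=|\pi|\sqrt t$. By (2.1), the expected maximum of $|W-b|$ over the rest of the period is at most $C(v+h)$. The same bound holds for the expected total variation of the drift. By Tanaka's formula and (4.1), the expected local time in the rest of the period, up to ruin, is at most $C\min(v+h,1)$.

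If $v\ge\bar\pi\sqrt h$, then $|\pi|\ge\bar\pi$. By Lemma 2.1(i), the expected loss in the rest of the period is
$$
\gtrsim\min(v^2,1)\gtrsim\sqrt h\,\min(v+h,1).
$$

If $v<\bar\pi\sqrt h$, then the expected local time is at most $C\sqrt h$. For a suitable $M$, wealth stays within $M\sqrt h$ of $b$ until the next date with probability at least $1/2$. By (4.2), the expected loss in the next period is $\gtrsim h$.

In both cases, the expected local time in a period is at most $C/\sqrt h$ times the expected loss in that period and the next. Summing with discounting gives $H\le CD/\sqrt h$. By (4.1), $U(w)\le CD/\sqrt h$. $\square$

**Proposition 4.2.** *The strategy $\pi_{nh}=\pi^*(W_{nh})$ satisfies $D\le C\sqrt h$.*

*Proof.* In the notation of Lemma 2.1(iii), suppose $\rho<h\wedge\gamma\wedge\tau_0$, and put $t=h-\rho$. Then $\pi_\rho$ is bounded and bounded away from $0$. By Tanaka's formula and (2.1), the conditional expected local time in the rest of the period, up to ruin, is at least
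$$
\mathbf E\big[\min(|W_h-b|,b)\,\big|\,\mathcal F_\rho\big]-Ct\gtrsim\sqrt t\ge t/\sqrt h .
$$
Summing Lemma 2.1(iii) over the periods therefore gives $D\le Ch+C\sqrt h\,H$. Now use (4.1). $\square$

Since $U(w)>0$, these propositions determine the order of the loss.

**Theorem 4.3.** *If $c>rb$ and $0<w<c/r$, there is a constant $C$, depending on the model and on $w$, such that for all small $h$,*
$$
\sqrt h/C\le\phi(w)-\phi_h(w)\le C\sqrt h .
$$
*Rebalancing to the continuous-time optimal position on each date attains this order.* $\square$

## 5. Relationship with earlier work

Bayraktar and Young (2016) supply the continuous-time solution on which all our estimates rest. Our results mark the limits of two of their findings. First, independence of the goal is free under continuous trading, but under periodic trading it raises the least loss from order $h\log^2(1/h)$ to order $\sqrt h$, when $c\le rb$ and the goal ranges over a fixed interval. Second, although their solution is continuous at $c=rb$, the order of the loss changes there.

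Rogers (2001) studies periodic rebalancing for a utility maximizer, who has no goal to overshoot. For general controlled diffusions, Krylov (1999) and Jakobsen et al. (2019) bound the error of piecewise constant controls by $O(h^{1/6})$ and $O(h^{1/4})$, respectively. Those upper bounds assume Lipschitz data and do not cover our discontinuous reward and absorbing boundary.

Kardaras and Platen (2010) study the time needed to reach a wealth level when prices can jump over it. Fischer and Ramdas (2024) avoid overshoot in sequential testing by truncating and rescaling the payoff of each bet. Our investor can choose only the size of her position, and this restriction produces the logarithms in Theorem 3.5.

Recent work on goals addresses fixed transaction costs (Bayraktar et al., 2025), competing goals (Campbell et al., 2026), and stochastic factors (Liang et al., 2026). We know of no earlier sharp rate for periodic trading in the bequest problem.

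## 6. Summary and future work

For fixed initial wealth in $(0,\max(b,c/r))$, we have proved the following as $h\to0$.

- If $c\le rb$, the least loss is asymptotic to $\frac12A\phi(w)\,h\log^2(1/h)$. The explicit rules (3.5) come arbitrarily close to this constant.
- If $c\le rb$ and the strategy must be independent of the goal over $[b,b+\Delta]$, with $\Delta\le b$, the least worst-case loss has exact order $h\log^2(1/h)+\sqrt{h\Delta}$.
- If $c>rb$, the least loss has exact order $\sqrt h$.

We have not identified the best constants in the two square-root terms. It also remains to describe the transition between Theorems 3.5 and 4.3 when $c-rb$ tends to $0$ together with $h$.
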